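\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the hydrodynamic limit for randomized derivatives of real-rooted polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider polynomials of degree $n \to \infty$ whose roots are real, uniformly bounded, and have a limiting distribution. Galligo and Najnudel proved that for $\tau \in (0,1)$, taking $\lfloor n\tau \rfloor$ randomized derivatives, with Dirichlet weights of parameter $\beta/2$, almost surely gives the same limiting root distribution as taking $\lfloor n\tau \rfloor$ ordinary derivatives. We give a short, self-contained proof of their theorem. It consists of one Chernoff bound on the weights and one deterministic estimate, which says that the Stieltjes transform is almost constant along a straight line. All $\beta \in (0,\infty]$ are treated together, so the case of ordinary derivatives is proven rather than quoted. The boundedness of the roots is not used: it is enough that their initial empirical measure almost surely converges weakly to a probability measure on $\mathbb{R}$.
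\end{abstract}

\section{Introduction}

By Rolle's theorem, one differentiation hardly changes the distribution of the roots of a real-rooted polynomial of large degree $n$. A macroscopic motion appears after $\lfloor n\tau \rfloor$ differentiations, for $\tau \in (0,1)$: if the initial empirical measure of the roots tends to a probability measure $\mu$, the final one tends to a probability measure $\mu_{[\tau]}$ determined by $\mu$ and $\tau$.

Up to normalization, the derivative is the average of the polynomials obtained by deleting one linear factor. The randomized derivative is a weighted average of the same polynomials, with Dirichlet weights of parameter $\beta/2$, the ordinary derivative being the case $\beta = \infty$. Galligo and Najnudel \cite{GN} showed, for uniformly bounded roots, that this randomization leaves the limit $\mu_{[\tau]}$ unchanged. Our purpose is to give a simpler proof of this fact.

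\subsection{Earlier results on iterated derivatives}

Steinerberger predicted the evolution of $\mu_{[\tau]}$ and its link with free convolution powers \cite{St1,St2}. For bounded roots, proofs were given by Hoskins and Kabluchko \cite{HK} and by Arizmendi, Garza-Vargas and Perales \cite{AGP}. Unbounded supports are treated by Arizmendi, Fujie, Perales and Ueda \cite{AFPU}.

The work closest to ours in method is that of Mart\'inez-Finkelshtein and Rakhmanov \cite{MR}, on ordinary derivatives of polynomials with bounded, possibly complex, roots. They observe that the Stieltjes transforms of the successive root sets satisfy a discrete version of the Hopf equation
$$\partial_t g = \frac{\partial_z g}{g},$$
whose solutions keep the constant value $w = g(z,0)$ on the characteristic line $t \mapsto z - t/w$. They construct the solution near infinity, and compare it with the discrete evolution. These characteristics also appear in the work of Hall, Ho, Jalowy and Kabluchko \cite{HHJK}.

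\subsection{Earlier results for finite $\beta$}

For $\beta = 1$ and $\beta = 2$, iterated randomized derivatives are distributed as the characteristic polynomials of the minors of an orthogonally or unitarily invariant matrix \cite[Proposition 1]{GN}. For general $\beta$, their roots form the $\beta$-corners process, see \cite{AN,GM}.

The proof in \cite{GN} interpolates between randomized and ordinary derivatives through a triangular array of polynomials. The entries are expanded as symmetric functions of the roots, and the increments are controlled by a large deviation bound and a conditional sixth moment. The conclusion then rests on the theorem for $\beta = \infty$, which is taken from the literature. More recently, Cuenca and Xu \cite[Theorem 1.5]{CX} obtained the law of large numbers for $\beta$-corners, in the sense of moments and for compactly supported $\mu$. They deduce it from a general criterion on Bessel generating functions, proven with Dunkl operators and a topological expansion.

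Following a Stieltjes transform along characteristics is a well-established technique for random particle systems: see Huang and Landon \cite{HL} for Dyson Brownian motion, and Gorin and Huang \cite{GH} for dynamics in discrete time. The latter article also contains a dynamical loop equation for $\beta$-corners.

\subsection{One argument for all $\beta$}

We start from the weighted analogue \eqref{step} of the discrete Hopf equation \cite[(2.19)]{MR}, and we follow it along a single characteristic in the half-plane $\Im z \geq 1$. There, a standard inequality for Stieltjes transforms bounds the nonlinear term by $1$, whatever the roots and the weights are. The error then satisfies a scalar recursion which can be summed at once. There is no need to solve the limiting equation beforehand, to invert the characteristic map, or to compare two families of polynomials. Probability enters only to show that the partial sums of the weights are close to those of uniform weights, a statement in which the roots play no role.

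Section \ref{setting} contains the definitions and the statement of Theorem \ref{main}. Section \ref{proof} contains its proof, which uses none of the results quoted above.

\subsection*{Notation}

We write $\mathcal{O}(Y)$ for a quantity of modulus at most $KY$ with $K$ an absolute constant, and $\mathcal{O}_w(Y)$ when $K$ may depend on $w$ and on nothing else. The Stieltjes transform of a finite measure $\nu$ on $\mathbb{R}$ is
$$G_\nu(z) := \int_{\mathbb{R}} \frac{d\nu(x)}{z-x}, \qquad \Im z > 0,$$
and $\mathbb{H}$ denotes the half-plane $\{z \in \mathbb{C} : \Im z \geq 1\}$.

\section{The setting and the main theorem} \label{setting}

We keep the notation of \cite{GN}. For each $n \geq 1$, let $P_{n,0}$ be a monic polynomial of degree $n$ with real roots, which may be random. For $0 \leq k \leq n-1$, let $(\rho_j^{(n,k+1)})_{1 \leq j \leq n-k}$ be a Dirichlet vector of parameters $(\beta/2, \dots, \beta/2)$ if $0 < \beta < \infty$, and let all its entries be $1/(n-k)$ if $\beta = \infty$. In \cite{GN}, these vectors and $P_{n,0}$ are independent; here their joint law is arbitrary. Writing $\lambda_1^{(n,k)} \leq \dots \leq \lambda_{n-k}^{(n,k)}$ for the roots of $P_{n,k}$, we set
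\begin{equation} \label{def}
P_{n,k+1}(z) := P_{n,k}(z) \sum_{j=1}^{n-k} \frac{\rho_j^{(n,k+1)}}{z - \lambda_j^{(n,k)}},
\qquad
\mu_{n,k} := \frac{1}{n-k} \sum_{j=1}^{n-k} \delta_{\lambda_j^{(n,k)}}.
\end{equation}
The polynomial $P_{n,k+1}$ is monic of degree $n-k-1$. Its roots are real, because the sum multiplying $P_{n,k}(z)$ has a nonzero imaginary part for $z \notin \mathbb{R}$. For $\beta = \infty$ we have $P_{n,k+1} = P_{n,k}'/(n-k)$, so that $P_{n,k}$ is proportional to the $k$-th derivative of $P_{n,0}$.

The following statement contains Theorem 1 of \cite{GN}, where it is also assumed that all the roots lie in a fixed interval $[-A,A]$.

\begin{theorem} \label{main}
Let $\beta \in (0,\infty]$, $\tau \in (0,1)$ and $m = \lfloor n\tau \rfloor$. Suppose that, almost surely, $\mu_{n,0}$ converges weakly to a (possibly random) probability measure $\mu$ on $\mathbb{R}$. Then, almost surely, $\mu_{n,m}$ converges weakly to a probability measure $\mu_{[\tau]}$, which is the unique probability measure $\nu$ on $\mathbb{R}$ such that
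\begin{equation} \label{limit}
(1-\tau)\, G_\nu \left( iy - \frac{\tau}{G_\mu(iy)} \right) = G_\mu(iy) \qquad \text{for all sufficiently large } y > 0.
\end{equation}
In particular, $\mu_{[\tau]}$ does not depend on $\beta$, and it is also the limiting distribution of the roots of the $m$-th derivative of $P_{n,0}$.
\end{theorem}

\section{Proof of Theorem \ref{main}} \label{proof}

When $n$ and $k \in \{0, \dots, m\}$ are given, we abbreviate $N = n-k$, $\lambda_j = \lambda_j^{(n,k)}$ and $\rho_j = \rho_j^{(n,k+1)}$. We measure the distance between the weights and uniform weights by
$$S_{k,\ell} := \sum_{j=1}^{\ell} \left( \rho_j - \frac{1}{N} \right), \qquad D_n := \max_{0 \leq k \leq m} \; \max_{1 \leq \ell \leq n-k} |S_{k,\ell}|.$$
The only probabilistic step is the following routine Chernoff bound (sharper tail estimates can be found in \cite{MA}).

\begin{proposition} \label{weights}
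Almost surely, $D_n \to 0$ when $n \to \infty$.
\end{proposition}

\begin{proof}
If $\beta = \infty$, then $D_n = 0$. Otherwise, fix $k$, $\ell$ and $\varepsilon \in (0,1)$, and realize $\rho_j$ as $\gamma_j/(\gamma_1 + \dots + \gamma_N)$, for independent Gamma variables $\gamma_j$ of parameter $\beta/2$. We have $S_{k,\ell} = \sum_j a_j \rho_j$, where the numbers $a_j = \mathbf{1}_{j \leq \ell} - \ell/N$ lie in $[-1,1]$ and have sum zero. The numbers $u_j := \varepsilon (a_j - \varepsilon)/8$ then satisfy $|u_j| \leq \varepsilon/4$ and $\sum_j u_j = -N\varepsilon^2/8$. The event $S_{k,\ell} > \varepsilon$ is the event $\sum_j u_j \gamma_j > 0$. Since $-\log(1-u) \leq u + u^2$ for $|u| \leq 1/2$,
$$\mathbb{P}(S_{k,\ell} > \varepsilon) \leq \mathbb{E}\big[ e^{\sum_j u_j \gamma_j} \big] = \prod_{j=1}^N (1-u_j)^{-\beta/2} \leq e^{(\beta/2) \sum_j (u_j + u_j^2)} \leq e^{-\beta N \varepsilon^2/32}.$$
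Changing $a_j$ into $-a_j$ gives the same bound for $-S_{k,\ell}$. As $N \geq (1-\tau) n$, we get
$$\mathbb{P}(D_n > \varepsilon) \leq 2n^2 e^{-\beta (1-\tau) n \varepsilon^2/32},$$
and the Borel--Cantelli lemma applies.
\end{proof}

The rest of the proof is deterministic. For $0 \leq k \leq m$ and $z \in \mathbb{H}$, let
$$g_k(z) := \frac{1}{n} \sum_{j=1}^N \frac{1}{z - \lambda_j} = \frac{P_{n,k}'(z)}{n P_{n,k}(z)}, \qquad h_k(z) := \frac{N}{n} \sum_{j=1}^N \frac{\rho_j}{z - \lambda_j}.$$
Taking the logarithmic derivative of $P_{n,k+1}$ in \eqref{def} gives, for $k < m$,
\begin{equation} \label{step}
g_{k+1} = g_k + \frac{1}{n} \, \frac{h_k'}{h_k}.
\end{equation}
On $\mathbb{H}$ we have $|z - \lambda_j| \geq 1$, hence $|g_k'| \leq 1$ and $|g_k''| \leq 2$. Moreover,
\begin{equation} \label{ratio}
|h_k'(z)| \leq \frac{N}{n} \sum_{j=1}^N \frac{\rho_j}{|z - \lambda_j|^2} = \frac{|\Im h_k(z)|}{\Im z} \leq |h_k(z)|.
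\end{equation}
Finally, the $\lambda_j$ are ordered and $S_{k,N} = 0$, so summation by parts gives, for any $C^1$ function $f$,
$$\left| \sum_{j=1}^N \left( \rho_j - \frac{1}{N} \right) f(\lambda_j) \right| = \left| \sum_{\ell=1}^{N-1} S_{k,\ell} \big( f(\lambda_{\ell+1}) - f(\lambda_\ell) \big) \right| \leq D_n \int_{\mathbb{R}} |f'(x)| \, dx.$$
For $z \in \mathbb{H}$ and $f(x) = (z-x)^{-1}$ or $(z-x)^{-2}$, the integral is at most $2\pi$. Hence, on $\mathbb{H}$,
\begin{equation} \label{close}
h_k = g_k + \mathcal{O}(D_n), \qquad h_k' = g_k' + \mathcal{O}(D_n).
\end{equation}
These bounds imply that $g_k$ is almost constant along a characteristic:

\begin{proposition} \label{line}
Let $z, w \in \mathbb{C}$, $w \neq 0$, be such that $z$ and $z - \tau/w$ are in $\mathbb{H}$. Then
$$g_m \left( z - \frac{\tau}{w} \right) - w = \mathcal{O}_w \left( |g_0(z) - w| + D_n + \frac{1}{n} \right).$$
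\end{proposition}

\begin{proof}
For $0 \leq k \leq m$, let
$$z_k := z - \frac{k}{nw}, \qquad r_k := g_k(z_k) - w.$$
The points $z_k$ lie on the segment from $z$ to $z - \tau/w$, which is contained in $\mathbb{H}$. Fix $k < m$, and put $\zeta := z_{k+1}$ and $q := h_k'(\zeta)/h_k(\zeta)$, so that $|q| \leq 1$ by \eqref{ratio}. By \eqref{step} and by Taylor's formula respectively,
$$g_{k+1}(z_{k+1}) = g_k(\zeta) + \frac{q}{n}, \qquad g_k(z_k) = g_k(\zeta) + \frac{g_k'(\zeta)}{nw} + \mathcal{O}_w(n^{-2}).$$
By \eqref{close}, and since $g_k(\zeta) = g_k(z_k) + \mathcal{O}_w(1/n)$,
$$g_k'(\zeta) = q \, h_k(\zeta) + \mathcal{O}(D_n) = q \, g_k(\zeta) + \mathcal{O}(D_n) = q \, (w + r_k) + \mathcal{O}_w(D_n + 1/n).$$
When we subtract $g_k(z_k)$ from $g_{k+1}(z_{k+1})$, the terms $q/n$ therefore cancel, and
$$r_{k+1} = \left( 1 - \frac{q}{nw} \right) r_k + \mathcal{O}_w \left( \frac{D_n + 1/n}{n} \right).$$
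There are at most $n$ steps, and $(1 + 1/(n|w|))^n \leq e^{1/|w|}$. Thus $r_m = \mathcal{O}_w(|r_0| + D_n + 1/n)$. This proves the claim, because $z_m$ is at distance at most $1/(n|w|)$ from $z - \tau/w$ and $|g_m'| \leq 1$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
We fix an outcome for which $\mu_{n,0} \to \mu$ and $D_n \to 0$; by Proposition \ref{weights}, almost every outcome has these properties. For any finite measure $\nu$, dominated convergence gives
\begin{equation} \label{mass}
z \, G_\nu(z) \longrightarrow \nu(\mathbb{R}) \qquad \text{when } \Im z \to \infty \text{ with } |z|/\Im z \text{ bounded}.
\end{equation}
The function $\omega(y) := iy - \tau/G_\mu(iy)$ is well defined and continuous for $y > 0$, since $\Im G_\mu(iy) < 0$. By \eqref{mass}, $\omega(y) \sim (1-\tau) iy$ when $y \to \infty$. Hence there is $y_0 \geq 1$ such that $\omega(y) \in \mathbb{H}$ for all $y \geq y_0$. For such $y$, we apply Proposition \ref{line} with $z = iy$ and $w = G_\mu(iy)$. As $g_0(iy) = G_{\mu_{n,0}}(iy)$ tends to $w$, we obtain
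$$\frac{n-m}{n} \, G_{\mu_{n,m}}(\omega(y)) = g_m(\omega(y)) \underset{n \to \infty}{\longrightarrow} G_\mu(iy).$$

By Helly's theorem, every subsequence of $(\mu_{n,m})_{n \geq 1}$ has a further subsequence which converges vaguely to a measure $\nu$ of mass at most $1$. The function $x \mapsto 1/(\omega(y) - x)$ is continuous and vanishes at infinity, so $\nu$ satisfies \eqref{limit}. Multiplying \eqref{limit} by $iy$ and letting $y \to \infty$, we deduce from \eqref{mass} that $\nu(\mathbb{R}) = 1$. The convergence to $\nu$ is therefore weak.

If two probability measures satisfy \eqref{limit}, their Stieltjes transforms agree on the image of a half-line by $\omega$, which is a nonconstant continuous curve in the upper half-plane. By the identity theorem they agree on the whole upper half-plane, and by Stieltjes inversion the two measures are equal. Hence \eqref{limit} has exactly one solution $\mu_{[\tau]}$ among probability measures, and the whole sequence $(\mu_{n,m})_{n \geq 1}$ converges weakly to it. The last assertion of the theorem follows, since $\beta$ does not appear in \eqref{limit} and the value $\beta = \infty$ is allowed.
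\end{proof}

\end{document}
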